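# Inferring sparse random graphs from colorings: a log-star law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srivastava and Wang showed that $n^{\Theta(1/\log\log n)}$ samples from the hard-core model are necessary and sufficient to infer a graph drawn from $\mathcal G(n,d/n)$, and proposed colorings as the next case. We show that their rate does not extend to weighted colorings. For proper $q$-colorings with pairwise distinct activities, $q\ge3$ and $d<q-1$, the sample complexity is
$$n^{\Theta\left((q-1)^{-\log^* n}\right)}.$$
We also determine, up to a constant in the exponent, how the number of wrongly inferred edges decays once there are at least $\log^2n$ samples.

For $d\le1$, no pairwise hard-constraint model whose constraint graph is connected and has a loop or a triangle is harder, except for the base of the exponential in $\log^*n$. Finally, if $d<1$ or $q$ is large in terms of $d$ and the ratios of the activities, we show that weighted colorings have exactly four possible rates, determined by the ties among the activities.

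## 1 Introduction

### 1.1 Background

In the model selection problem, we observe $s$ independent samples from a Markov random field on an unknown graph $G$ and must find its edges. Here $G$ is drawn from the Erdős–Rényi distribution $\mathcal G(n,d/n)$, with $d>0$ fixed. The *sample complexity* is the least $s$ for which some estimator returns $G$ with probability at least $1/2$. An *error* of an estimator is a pair of vertices on which its output and $G$ disagree.

On graphs of bounded degree, $O(\log n)$ samples suffice for many models. This was shown for non-degenerate soft-constraint models by Bresler, Mossel and Sly [5], for the hard-core model by Bresler, Gamarnik and Shah [4], and for uniform colorings with more colors than the maximum degree by Blanca, Chen, Štefankovič and Vigoda [3]. The last paper also gives exponential lower bounds on specially constructed graphs. Scarlett and Cevher [11] prove worst-case lower bounds for Ising models when some errors are allowed.

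On $\mathcal G(n,d/n)$, Anandkumar, Tan, Huang and Willsky [2] prove a general $\Omega(\log n)$ lower bound, and match it for Ising models under assumptions that include correlation decay. The work closest to ours is that of Srivastava and Wang [13]. They show that the hard-core model has sample complexity $n^{\Theta(1/\log\log n)}$, which is exponential in the maximum degree. They expect their methods to carry over to other hard-constraint models, and name colorings as an example. We know of no larger published lower bound on $\mathcal G(n,d/n)$ for a fixed model with a connected constraint graph.

### 1.2 Contributions

Give each of $q\ge3$ colors a fixed positive *activity*, the analogue of the hard-core fugacity. Sample a proper coloring with probability proportional to the product, over the vertices, of the activities of their colors. Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a value at most $1$, and put
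$$\rho_n:=(q-1)^{\log^*n}.$$

**Theorem 1.1** (Informal). *Suppose that the activities are pairwise distinct and $d<q-1$. Then the sample complexity is $n^{\Theta(1/\rho_n)}$, and this rate is attained in time $n^{2+o(1)}$. For $s\ge\log^2n$, the least achievable number of errors is $n\,s^{-\Theta(\rho_n)}$, until this quantity falls below one.*

The sequence $\rho_n$ grows more slowly than every fixed iterate of the logarithm. So the $\log\log n$ of [13] cannot be replaced by $\log\log\log n$, or by any further iterate, even for three colors. Unweighted models are affected too. A uniform homomorphism to the complete tripartite graph $K_{1,2,3}$ is a coloring with activities $1,2,3$, followed by an independent uniform choice inside each vertex's part. It therefore has the same sample complexity.

The hypothesis on the activities matters. Call a color *tied* if another color has the same activity, and let $\Lambda$ be the ratio of the largest activity to the smallest.

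**Theorem 1.2** (Informal). *Suppose that $d<1$ or $q\ge C_0\Lambda(d+1)$, where $C_0$ is an absolute constant. Then the sample complexity is as follows.*

| Activities | Sample complexity |
|---|---|
| all equal | $\Theta(\log n)$ |
| not all equal, at least three tied colors | $n^{\Theta(1/\log\log n)}$ |
| exactly two tied colors | $n^{\Theta(1/\log\log\log n)}$ |
| no tied colors | $n^{\Theta((q-1)^{-\log^*n})}$ |

Thus an arbitrarily small fixed perturbation can move a model from the first row to the last. For small $d$, the last row is essentially the worst possible.

**Theorem 1.3** (Informal). *Consider a pairwise model with a hard constraint, whose constraint graph is connected and has a loop or a triangle. There is $b>1$, depending only on the constraint graph, such that $n^{O(b^{-\log^*n})}$ samples suffice for every $d<b$.*

The lower bound of [13] uses stars whose centers are almost never occupied. Ours uses trees of growing depth. To hold a vertex at one color, we give it many children held at each of the other $q-1$ colors. Each level loses a factor $q-1$ in the log-odds obtained per vertex. On the other hand, depth makes a large tree more likely to occur: when the branching numbers grow as a tower toward the root, a tree with $\Theta(\log n)$ vertices and depth $\log^*n+O(1)$ appears in $G$. For the upper bound we show that no neighborhood in $G$ does substantially better.

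We build on several earlier ideas. Rejecting a pair once it displays forbidden spins is the rule used in [13, 4, 3], and the use of isolated trees for lower bounds comes from [13]. Forced colorings of trees and non-uniform activities are studied by Brightwell and Winkler [6]. Propagating a change of spin through a tree is the rearrangement viewpoint of Semerjian [12], and two-color switchings on $\mathcal G(n,d/n)$ are used by Efthymiou [7]. Iterated logarithms describe the largest ball of fixed radius in $G$, as shown by Garapaty, Lokshtanov, Maji and Pothen [9] and by Frieze and Raut [8]. We need an estimate covering all radii at once.

Theorem 1.1 follows from Theorems 3.1 and 3.5. The other rows of Theorem 1.2 are proved in section 4, and Theorem 1.3 is proved in section 5.

## 2 Preliminaries

Logarithms are natural. The model and $d$ are fixed, and constants may depend on both unless called absolute. "Whp" means with probability $1-o(1)$ as $n\to\infty$. Estimators may be randomized and may know all parameters.

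### 2.1 Markov random fields

A *model* consists of a finite set $\Omega$ of spins, activities $\lambda_i>0$ for $i\in\Omega$, and a symmetric function $A:\Omega^2\to[0,\infty)$. A configuration $\sigma$ on $G$ has weight
$$w(\sigma)=\prod_{x\in V(G)}\lambda_{\sigma_x}\prod_{xy\in E(G)}A(\sigma_x,\sigma_y),$$
and is *feasible* if its weight is positive. Write $Z(G)$ for the total weight. Samples are drawn from $\mu_G=w/Z(G)$.

A pair of spins $(i,j)$ is *forbidden* if $A(i,j)=0$. The other pairs are the edges and loops of the *constraint graph* $H$. We call the model *admissible* if some pair is forbidden, $H$ is connected, and $H$ has a loop or a triangle. The last condition is needed for $\mu_G$ to exist whp, since $G$ has a triangle with probability bounded away from zero.

We will use the following comparison. If a map $\phi:\mathcal A\to\mathcal B$ between sets of feasible configurations is at most $N$-to-one and satisfies $w(\phi(\sigma))\ge\eta\,w(\sigma)$, then
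$$\mu_G(\mathcal B)\ge(\eta/N)\,\mu_G(\mathcal A).\tag{1}$$

### 2.2 Colorings

The coloring model has $\Omega=\{1,\dots,q\}$ with $q\ge3$, and $A(i,j)=\mathbf 1[i\ne j]$. For a rooted tree $T$, let $\nu_T$ be the law of the root's color under $\mu_T$. If the subtrees of the root's children are $T_1,\dots,T_k$, then
$$\nu_T(i)\ \propto\ \lambda_i\prod_{j=1}^k\bigl(1-\nu_{T_j}(i)\bigr).\tag{2}$$
A *class* is a maximal set of colors of equal activity. By symmetry, $\nu_T$ is constant on each class.

Let $\mathrm{ch}(y)$ be the number of children of $y$. The *cost* of $T$ is
$$\kappa(T):=\sum_{y\in V(T)}\bigl(1+\log(\mathrm{ch}(y)!)\bigr).$$
Attaching the root of $T'$ as a new child of the root of $T$ gives a tree of cost at most $2\kappa(T)+\kappa(T')$.

**Lemma 2.1.** *For every nonempty union $S$ of classes and every integer $m\ge1$, there is a rooted tree $R(S,m)$ of cost $O(m\log 2m)$ whose root has a color in $S$ with probability at least $1-e^{-m}$.*

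*Proof.* Normalize so that $\sum_i\lambda_i=1$, and list the classes $Q_1,Q_2,\dots$ by increasing activity. We first show, by induction on $j$, that there are finite trees whose root laws are arbitrarily close to uniform on $Q_j$.

Give a root $m_1$ leaves and, for each $k<j$, give it $m_2$ copies of a tree for $Q_k$. As the accuracy of those trees improves, the right side of (2) converges to
$$\lambda_i(1-\lambda_i)^{m_1}\times\begin{cases}(1-1/|Q_k|)^{m_2}&\text{if }i\in Q_k\text{ with }k<j,\\1&\text{otherwise.}\end{cases}$$
Choose $m_1$ to make the later classes negligible relative to $Q_j$. Then choose $m_2$ to do the same for the earlier classes, and finally choose the accuracy. This completes the induction.

Now take one such tree for each class outside $S$, and let $f(i)$ be the product of $1-\nu(i)$ over their root laws $\nu$. As the accuracy improves, $f$ tends to $1$ on $S$ and to at most $1-1/q$ off $S$. We can therefore fix the trees so that $f(i)\le(1-\frac1{2q})\min_Sf$ for all $i\notin S$. Attach $Cm$ copies of each to a new root. By (2), its color lies outside $S$ with probability at most $q\Lambda(1-\frac1{2q})^{Cm}$, which is at most $e^{-m}$ for a large constant $C$. The cost is $O(m\log2m)$. □

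### 2.3 Random graphs

Achlioptas and Naor [1] show that $G$ is whp $(k+1)$-colorable whenever $k$ is an integer with $d<2k\log k$. In particular, $G$ is whp $q$-colorable if $q\ge3$ and $d<q-1$.

Let $B_h(x)$ be the set of vertices within distance $h$ of $x$. By [9, 8] and the classical estimate for the maximum degree, whp
$$\max_x|B_1(x)|=O\Big(\frac{\log n}{\log\log n}\Big),\qquad\max_x|B_2(x)|=O\Big(\frac{\log n}{\log\log\log n}\Big).\tag{3}$$

The next lemma is a version of the faithful copy lemma of [13] that keeps track of automorphisms. Its proof is in appendix A.

**Lemma 2.2.** *Let $C_1=d+|\log d|+3$. If $T=T_n$ is a rooted tree with $C_1\kappa(T)\le\frac12\log n$, then whp at least $ne^{-C_1\kappa(T)}$ components of $G$ are isomorphic to $T$.*

## 3 Inference with distinct activities

### 3.1 Upper bound

We analyze the following algorithm for a general admissible model. Put $L=\lceil\log n\rceil$.

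1. Form the graph of all pairs $\{u,v\}$ whose spins are not forbidden in any sample.
2. While some vertex has more than $L$ neighbors, select it together with $L+1$ of its neighbors, and delete all edges at these $L+2$ vertices. Return the graph that remains.

The running time is $O(n^2s)$. The second step limits the damage when there are too few samples for exact recovery. The guarantee depends on how quickly a change of spin can be absorbed in a tree.

**Definition 3.1 (Repair rate).** A model has *repair rate* $b>1$ if there is a constant $C$ with the following property. Given a finite rooted tree, a feasible configuration on it and a spin $z$, there is a random feasible configuration with root spin $z$ such that:

- every changed vertex other than the root has a changed parent;
- each vertex at depth $h$ is changed with probability at most $Cb^{-h}$.

**Example 3.1.** Colorings have repair rate $q-1$. Give the root color $z$ and move downward. Whenever a vertex has its parent's new color, recolor it uniformly among the other $q-1$ colors. Each of its children then has to change with probability $1/(q-1)$.

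**Theorem 3.1.** *Consider an admissible model with repair rate $b$. Suppose that $d<b$ and that $Z(G)>0$ whp. There is $c>0$ such that, for every $s=s(n)\ge\log^2n$, the algorithm whp makes at most*
$$n\,s^{-c\,b^{\log^*n}}$$
*errors. In particular, $n^{O(b^{-\log^*n})}$ samples suffice to return $G$ whp.*

The quantity that takes the place of the degree is the discounted volume
$$W_b(x):=\sum_yb^{-\mathrm{dist}(x,y)}.$$

**Lemma 3.2.** *Fix $b>\max(d,1)$. There is $C_2$ such that, for all $n>d$, all $t\ge1$ and each vertex $x$,*
$$\mathbf P\big[W_b(x)>C_2\,t\,b^{-\log^*t}\big]\le e^{-t}.$$

*Proof.* Let $X_h$ count the vertices at distance $h$ from $x$. Given the breadth-first exploration up to distance $h$, the variable $X_{h+1}$ is dominated by $\mathrm{Bin}(nX_h,d/n)$. Hence
$$\mathbf E\exp\big(\theta X_{h+1}-d(e^\theta-1)X_h\big)\le1\qquad(\theta>0).$$
For any deterministic positive sequence $(\theta_h)$, Markov's inequality and a union bound show that, with probability at least $1-e^{-t}$,
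$$\theta_hX_{h+1}\le d(e^{\theta_h}-1)X_h+t+h+1\qquad\text{for all }h\ge0.\tag{4}$$

Put $t_0=t$ and $t_{h+1}=\log t_h$. Let $m$ be the first index with $t_m<\max(36d^2,e)$. Then $t_m\ge1$, $m\le t$, and $m\ge\log^*t-O(1)$.

For $h<m$, choose $\theta_h=t_{h+1}/2$. We claim that (4) implies $X_h\le6t/t_h$ for all $h\le m$. This holds for $h=0$. If it holds for some $h<m$, then
$$\tfrac12t_{h+1}X_{h+1}\le d\sqrt{t_h}\cdot\frac{6t}{t_h}+2t\le3t,$$
so it holds for $h+1$.

Fix $a$ with $\max(d,1)<a<b$. For $h\ge m$, let $\theta_h$ be a constant $\theta>0$ with $d(e^\theta-1)\le a\theta$. Then (4) gives
$$X_{m+j+1}\le aX_{m+j}+(2t+j+1)/\theta,$$
and so $X_{m+j}=O(ta^j)$ uniformly in $j\ge0$. Therefore
$$W_b(x)\le t\,b^{-m}\Big(6\sum_{j=0}^m\frac{b^j}{t_{m-j}}+O(1)\sum_{j\ge1}(a/b)^j\Big).$$
Both sums are bounded, because $t_{m-j}$ is at least the $j$-fold iterated exponential of $1$. □

Taking $t=2\log n$ shows that, for any fixed $a>\max(d,1)$, whp
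$$|B_h(x)|\le a^hW_a(x)=O(a^h\log n)\qquad\text{for all }x,h.\tag{5}$$

We must also deal with cycles, and with short paths between the two vertices being tested. Put
$$\ell:=\Big\lfloor\frac{\log n}{100\log(d+2)}\Big\rfloor.$$
The next lemma reduces these difficulties to a bounded number of vertices. We defer its proof to appendix B.

**Lemma 3.3.** *For every admissible model there is $k_0$ such that whp the following holds for all distinct nonadjacent $u,v$. There are a set $K\supseteq\{u,v\}$ and vertex-disjoint trees $T_x\subseteq G$, rooted at the vertices $x\in K$, such that:*

*(a) $|K|\le k_0$, each vertex of $K$ is within distance $k_0$ of $\{u,v\}$, and at most $k_0$ edges outside the trees meet $K$.*

*(b) Every edge of $G$ at a vertex of depth $1,\dots,\ell$ in $T_x$ belongs to $T_x$. If $d<1$, this holds at every positive depth.*

*(c) For each feasible $\sigma$ there is $\xi:K\to\Omega$ such that $(\xi_u,\xi_v)$ is forbidden, and overwriting $\sigma$ by $\xi$ can violate only edges from a root to its children. For colorings, $\xi$ can be chosen to use only three prescribed colors.*

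**Lemma 3.4.** *Under the hypotheses of Theorem 3.1, there is $C_3$ such that whp all distinct nonadjacent $u,v$ satisfy*
$$\mu_G\big[(\sigma_u,\sigma_v)\text{ is forbidden}\big]\ge\exp\big(-C_3(W_b(u)+W_b(v))\big).$$

*Proof.* Fix $G$ satisfying Lemma 3.3, and (5) for some $a<b$. Fix $u,v$ and their trees. Given a feasible $\sigma$, choose $\xi$ as in (c), and apply Definition 3.1 to each $T_x$ with root spin $\xi_x$. Let $D$ consist of $K$ and all children of changed vertices. It contains every changed vertex.

Depth in $T_x$ is at least the distance from $x$ in $G$. Also $W_b(x)\le b^{k_0}(W_b(u)+W_b(v))$ for $x\in K$. Thus
$$\mathbf E|D|\le|K|+O\Big(\sum_{x\in K}W_b(x)\Big)\le M/2$$
for an integer $M=O(W_b(u)+W_b(v))$ that does not depend on $\sigma$. By (5), the probability that some vertex at depth $\ell$ changes is $O((a/b)^\ell\log n)=o(1)$. Hence some outcome has $|D|\le M$ and changes nothing at depth $\ell$ or more. Choose one, and call the resulting configuration $\phi(\sigma)$. By (b) and (c), it is feasible on $G$ and has forbidden spins at $u,v$.

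We can recover $\sigma$ from $\phi(\sigma)$ and the list of old spins on $D$ in a fixed breadth-first order. Indeed, the old spin of a vertex reveals whether it changed, and hence whether its children are in the list. So $\phi$ is at most $|\Omega|^M$-to-one. At most $M$ vertex factors and $M+k_0$ edge factors of the weight change, so $w(\phi(\sigma))\ge e^{-O(M)}w(\sigma)$. Now apply (1). □

*Proof of Theorem 3.1.* Call $x$ *bad* if $W_b(x)>(\log s)/(8C_3)$, and let $N$ be the number of bad vertices. Step 1 keeps every true edge. By Lemma 3.4, it keeps a given non-edge with no bad endpoint with probability at most
$$(1-s^{-1/4})^s\le\exp(-\log^{3/2}n).$$
So whp every false edge has a bad endpoint. By (3), we may also assume that $G$ has maximum degree at most $L$.

Each star selected in step 2 then contains a false edge, and hence a bad vertex. The stars are disjoint, so there are at most $N$ of them. At most $N(L+2)L$ true edges are deleted, and at most $NL$ false edges survive. There are thus at most $NL(L+3)$ errors.

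Put $t=2c\,b^{\log^*n}\log s$. For any fixed $c>0$ we have $t/\log\log n\to\infty$, so $\log^*t\ge\log^*n-2$ for large $n$. If $c$ is small enough, then
$$C_2\,t\,b^{-\log^*t}\le2cC_2b^2\log s\le\frac{\log s}{8C_3}.$$
Lemma 3.2 gives $\mathbf EN\le ne^{-t}$. By Markov's inequality, $NL(L+3)\le ne^{-t/2}$ except with probability at most $L(L+3)e^{-t/2}=o(1)$. □

### 3.2 Lower bound

**Theorem 3.5.** *Consider $q$-colorings with pairwise distinct activities, and any $d>0$ for which $G$ is whp $q$-colorable. There is $C$ such that, if $s\ge2$ and $s^{C\rho_n}\le n$, every estimator whp makes at least $n\,s^{-C\rho_n}$ errors. In particular, with at most $n^{1/(C\rho_n)}$ samples it returns $G$ with probability $o(1)$.*

We first show that an estimator misses most edges whose endpoints would rarely agree even without the edge.

**Lemma 3.6.** *Consider colorings with arbitrary activities, and suppose that $G$ is whp $q$-colorable. Let $J$ be obtained by joining the roots of trees $T,T'$, which may depend on $n$. Put $\delta=\sum_i\nu_T(i)\nu_{T'}(i)$. If*
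$$C_1\kappa(J)\le\tfrac12\log n\qquad\text{and}\qquad(1-\delta)^{-s}\le n^{1/4},$$
*then every estimator whp makes at least $\frac12ne^{-C_1\kappa(J)}$ errors.*

*Proof.* Whp $G$ has at most $3dn/4$ edges. An output with more than $dn$ edges then has at least $dn/4\ge\frac12ne^{-C_1}$ errors. We may therefore replace such outputs by the empty graph, and assume that the output $\hat G$ always has at most $dn$ edges. Let $\hat G$ also be empty when $G$ is not colorable.

Call an edge $e$ of $G$ *weak* if $Z(G)\ge(1-\delta)Z(G-e)>0$. In a component isomorphic to $J$, the joining edge is weak. By Lemma 2.2, whp there are at least $ne^{-C_1\kappa(J)}\ge\sqrt n$ weak edges.

If $e$ is weak in a graph $F$, then all configurations $\sigma^1,\dots,\sigma^s$ satisfy
$$\mathbf P[G=F]\prod_{k=1}^s\mu_F(\sigma^k)\le\frac d{n-d}(1-\delta)^{-s}\,\mathbf P[G=F-e]\prod_{k=1}^s\mu_{F-e}(\sigma^k).$$
Multiply by the probability that the estimator includes $e$ on these samples. Summing over the samples and over such $F$ gives
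$$\mathbf P[e\text{ is a weak edge of }G,\ e\in\hat G]\le\frac{d\,n^{1/4}}{n-d}\,\mathbf P[e\in\hat G].$$
Summing over $e$, the expected number of weak edges in $\hat G$ is $O(n^{1/4})$. So whp at least half of the weak edges are missed. □

The next construction is the source of the $\log^*$. It reduces the factor $\log m$ in Lemma 2.1 to $(q-1)^{\log^*m}$.

**Lemma 3.7.** *Suppose that the activities are pairwise distinct. For every color $i$ and every $M\ge2$, there is a rooted tree $T$ with*
$$\nu_T(i)\ge1-e^{-M}\qquad\text{and}\qquad\kappa(T)=O\big(M(q-1)^{\log^*M}\big).$$

*Proof.* Put $P_0=1$ and
$$a_j=\min\big(4^{P_{j-1}},\lceil M/P_{j-1}\rceil\big),\qquad P_j=a_jP_{j-1},$$
stopping at the first $h$ with $P_h\ge M$. Then $P_h\le2M$. For $1\le j<h$ we must have $a_j=4^{P_{j-1}}$, so $P_j\ge e^{P_{j-1}}$ and $P_j\ge4P_{j-1}$. Since $P_{h-1}<M$, it follows that
$$h\le\log^*M,\qquad\sum_{j=0}^{h-1}1/P_j\le2.$$

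Let $\gamma=\log(q\Lambda2^q)$. Every color is a class. So for each $i$, Lemma 2.1 gives a tree $T_0(i)$ of constant size whose root has odds at most $e^{-2\gamma-1}$ against color $i$. For $1\le j\le h$, form $T_j(i)$ by attaching to a new root $a_j$ copies of $T_{j-1}(i')$ for every $i'\ne i$.

*The root law.* Write $\nu_{j,i}$ for the root law of $T_j(i)$, and let
$$\omega_j=\max_i\frac{1-\nu_{j,i}(i)}{\nu_{j,i}(i)}.$$
For $i'\ne i$, recurrence (2) gives
$$\frac{\nu_{j,i}(i')}{\nu_{j,i}(i)}=\frac{\lambda_{i'}}{\lambda_i}\prod_{i''\ne i}\left(\frac{1-\nu_{j-1,i''}(i')}{1-\nu_{j-1,i''}(i)}\right)^{a_j}.$$
Each denominator is at least $\nu_{j-1,i''}(i'')$. Hence the fraction with $i''=i'$ is at most $\omega_{j-1}$, and each other fraction is at most $1+\omega_{j-1}$. If $\omega_{j-1}\le1$, summing over $i'$ gives $\omega_j\le(e^\gamma\omega_{j-1})^{a_j}$. By induction,
$$\frac{-\log\omega_j}{P_j}\ge2\gamma+1-\gamma\sum_{j'<j}\frac1{P_{j'}}\ge1.$$
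In particular, $\omega_h\le e^{-M}$.

*The cost.* Let $k=q-1$ and $\kappa_j=\max_i\kappa(T_j(i))$. Then
$$\kappa_j\le ka_j\kappa_{j-1}+1+ka_j\log(ka_j).$$
Since $\log a_j\le P_{j-1}\log4$, we get
$$\frac{\kappa_j}{k^jP_j}\le\frac{\kappa_{j-1}}{k^{j-1}P_{j-1}}+\frac{1+\log(4k)}{k^{j-1}}.$$
The increments are summable because $k\ge2$. Thus $\kappa_h=O(k^hP_h)=O(Mk^{\log^*M})$, and $T_h(i)$ is the required tree. □

*Proof of Theorem 3.5.* Apply Lemma 3.7 with $M=\log(4s)$ to colors $1$ and $2$, and join the two roots to form $J$. Then $\delta\le2e^{-M}=1/(2s)$, so $(1-\delta)^{-s}\le2$. Since $M\le n$, we can choose $C$ so that
$$C_1\kappa(J)\le\tfrac12C\rho_n\log s\le\tfrac12\log n.$$
By Lemma 3.6, whp there are at least $\frac12ns^{-C\rho_n/2}$ errors. This exceeds $ns^{-C\rho_n}$ for large $n$. □

## 4 Inference with tied activities

Two colors of equal activity can be exchanged on a large set of vertices without changing the weight. This stops the amplification in Lemma 3.7 after a bounded number of levels.

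**Theorem 4.1.** *There is an absolute constant $C_0$ such that the following holds for $q$-colorings whenever $d<1$ or $q\ge C_0\Lambda(d+1)$. The sample complexity is*

*(i) $\Theta(\log n)$ if all activities are equal;*

*(ii) $n^{\Theta(1/\log\log n)}$ if they are not all equal and at least three colors are tied;*

*(iii) $n^{\Theta(1/\log\log\log n)}$ if exactly two colors are tied.*

*The upper bounds give success probability $1-o(1)$, and the lower bounds give success probability $o(1)$.*

Either hypothesis implies $d<q-1$. So $G$ is whp colorable, and Theorem 1.1 supplies the last row of Theorem 1.2.

### 4.1 Lower bounds

*Case (i).* Apply Lemma 3.6 to two single vertices. Here $\delta=1/q$, so its hypotheses hold for $s\le c\log n$ with $c$ small.

*Case (ii).* Let $Q$ be a class, and put $m=\lceil\log(4s)\rceil$. Apply Lemma 3.6 to $R(Q,m)$ and $R(\Omega\setminus Q,m)$. We have $\delta\le1/(2s)$ and $\kappa(J)=O(m\log2m)$. The hypotheses therefore hold for $\log s\le c\log n/\log\log n$ with $c$ small.

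*Case (iii).* Let the tied colors be $1$ and $2$. We find pairs of vertices that agree in every sample. For a small constant $\varepsilon>0$, put
$$m=\lceil\log\log n\rceil,\qquad a=\Big\lfloor\frac{\varepsilon\log n}{m\log m}\Big\rfloor.$$
Attach to a root $a$ copies of $R(\{i\},m)$ for each $i\ge3$. The resulting tree has cost $O(am\log m+a\log a)=O(\varepsilon\log n)$. In (2), each color $i\ge3$ has weight at most $\lambda_ie^{-ma}$, while color $1$ has weight at least $\lambda_12^{-qa}$. So for large $n$, the root's color lies outside $\{1,2\}$ with probability at most $e^{-ma/2}$.

Take three copies with roots $x,y,z$, and add the edges $xy$ and $yz$. Independent colorings of the three copies satisfy both new edges with probability at least $1/4-o(1)$. If they do, and all three roots use $\{1,2\}$, then $x$ and $z$ agree. In the combined tree, $x$ and $z$ therefore disagree with probability $O(e^{-ma/2})$.

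For small $\varepsilon$, Lemma 2.2 whp provides $N=\lceil\log n\rceil$ components isomorphic to this tree. Choose them as a function of $G$. If $s\le e^{ma/4}$, then whp the vertices $x,z$ of each chosen component agree in every sample.

Exchanging the labels of any one such pair changes the graph, but preserves its prior probability and the likelihood of the samples. These $N$ graphs are distinct. So whp the posterior probability of the true graph is at most $1/N$, and every estimator succeeds with probability at most $1/N+o(1)$. Finally, $ma=\Theta(\log n/\log\log\log n)$. □

### 4.2 Upper bounds

Fix nonadjacent $u,v$, and take the trees of Lemma 3.3. Call a proper coloring *tame* if none of the trees contains a downward path from depth $2$ to depth $\ell$ that uses only two colors. If $d<1$, call every proper coloring tame.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, whp $\mu_G[\text{tame}]\ge1/2$ for all distinct nonadjacent $u,v$.*

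*Proof.* We may assume $q\ge C_0\Lambda(d+1)$. Call a vertex *heavy* if its degree exceeds $q/2$, and put $j=\lceil\ell/\log q\rceil$. We claim that whp every path with $\ell-1$ vertices has fewer than $j$ heavy vertices.

The expected number of such paths with $j$ marked vertices is at most $n(2d+2)^\ell$. If the marked vertices are heavy, at least $jq/8$ edges outside the path meet them. Given the path, the number of those edges is dominated by $\mathrm{Bin}(jn,d/n)$. This event thus has probability at most
$$e^{(e-1)jd-jq/8}\le e^{-jq/16}.$$
Since $n\le(d+2)^{100(\ell+1)}$ and $d+2\le q$, the claim fails with probability at most
$$q^{102\ell+100}\exp\Big(-\frac{\ell q}{16\log q}\Big),$$
which is $o(1)$ when $C_0$ is large.

Given the colors of all other vertices, a vertex that is not heavy takes any specified color with probability at most $2\Lambda/q$. By averaging, this also holds given any subset of the other colors. The chain rule now shows that a given path with $\ell-1$ vertices uses only two colors with probability at most
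$$q^2(2\Lambda/q)^{\ell-j}=O\big((2e\Lambda/q)^\ell\big),$$
where we used $q^{j-1}\le e^\ell$. By (5), the trees contain $O((d+1)^\ell\log n)$ relevant paths. The union bound is $o(1)$ for $C_0>2e$. □

Let $y$ have depth $1$ or $2$, and let its color be in $\{i,i'\}$. An *$\{i,i'\}$-switch at $y$* exchanges the two colors on $y$ and on all descendants reached from $y$ by paths using only those colors. It keeps all tree edges below $y$ proper and is its own inverse. It preserves the product of the activities if $\lambda_i=\lambda_{i'}$. Switches at different vertices of the same depth act on disjoint sets. For a tame coloring, Lemma 3.3(b) shows that a switch affects no edge outside the trees.

Given a tame $\sigma$, overwrite it on $K$ by the assignment $\xi$ of Lemma 3.3(c). Call a child $y$ of $x\in K$ *conflicting* if $\sigma_y=\xi_x$. In each case we remove all conflicts, obtain a proper coloring in which $u$ and $v$ agree, and apply (1).

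*Case (i).* Perform a $\{\xi_x,\sigma_x\}$-switch at each conflicting child of $x$. Afterward, the switched children are exactly the children of $x$ with color $\sigma_x$. So the result and the old colors on $K$ determine $\sigma$. The map preserves weight and is at most $q^{k_0}$-to-one. Hence $\mu_G[\sigma_u=\sigma_v]=\Omega(1)$.

*Case (ii).* Choose $\xi$ to use only tied colors. At each conflicting child of $x$, switch $\xi_x$ with a fixed other color of the same activity. The weight changes by a factor of at least $\Lambda^{-k_0}$. To invert the map, it suffices to know the old colors at depths $0$ and $1$. By (3),
$$\mu_G[\sigma_u=\sigma_v]\ge n^{-O(1/\log\log n)}.$$

*Case (iii).* Give each conflicting child $y$ of $x$ a color $i\in\{1,2\}\setminus\{\xi_x\}$. Then perform a $\{1,2\}$-switch at every child of $y$ that has color $i$. Only the changes at depths $0$ and $1$ affect the weight. The old colors at depths $0$, $1$ and $2$ suffice to invert the map. By (3),
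$$\mu_G[\sigma_u=\sigma_v]\ge n^{-O(1/\log\log\log n)}.$$

If every nonadjacent pair agrees with probability at least $p$, step 1 of the algorithm returns $G$ whp from $\lceil3p^{-1}\log n\rceil$ samples. This completes the proof of Theorem 4.1. □

## 5 Inference in general hard-constraint models

The constraint graph $H$ of an admissible model is connected and not bipartite. So there is an integer $r\ge2$ such that any two spins, equal or not, are joined in $H$ by a walk of length exactly $r$.

**Theorem 5.1.** *Consider an admissible model, and put $b=(1-1/|\Omega|)^{-1/r}>1$. The conclusions of Theorem 3.1 hold for every $d<b$. In particular, $G$ can be inferred whp from $n^{O(b^{-\log^*n})}$ samples, in time $n^{2+o(1)}$.*

*Proof.* Since $d<b<2$, the graph $G$ is whp $3$-colorable. As $H$ has a loop or a triangle, this gives $Z(G)>0$. It remains to verify repair rate $b$.

Let $\sigma$ be feasible on a rooted tree, and let $z$ be the required root spin. Put $z_0=z$, choose $z_r,z_{2r},\dots$ independently and uniformly from $\Omega$, and complete them to a walk $z_0,z_1,z_2,\dots$ in $H$. Say that a vertex $y$ at depth $h$ *matches* if $\sigma_y=z_h$. Keep the old spins on all matching vertices and their descendants. Give every other vertex at depth $h$ the spin $z_h$.

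Each edge now carries either its old spins or two consecutive spins of the walk, so the result is feasible. Every changed non-root vertex has a changed parent. A vertex at depth $h$ changes only if no vertex on its path from the root matches. This has probability at most $(1-1/|\Omega|)^{\lfloor h/r\rfloor}\le2b^{-h}$. □

By Theorem 3.5 with $q=3$, no bound of the form $n^{o(2^{-\log^*n})}$ holds for all admissible models, for any fixed $d\le1$.

## 6 Future work

Theorem 3.5 holds throughout the colorable range, but we prove the matching upper bound only for $d<q-1$. Our argument repairs every coloring. Going substantially further will probably require an argument for typical colorings. Likewise, Theorem 5.1 reaches only slightly beyond $d=1$, and we do not know whether some admissible model needs $n^{\Omega(1)}$ samples at a larger $d$ for which it is still defined. It would also be interesting to know whether the four rates of Theorem 1.2 persist for all $d<q-1$.

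## A Proof of Lemma 2.2

Let $t=|V(T)|$, so that $t\le\kappa(T)\le\log n$. An automorphism has at most $t$ choices for the image of the root, and at most $\prod_y\mathrm{ch}(y)!$ automorphisms fix the root. Hence $|\mathrm{Aut}(T)|\le e^{\kappa(T)}$.

Let $X$ count the components isomorphic to $T$. Write $p=d/n$, and let $(n)_t$ denote the falling factorial. Then
$$\mathbf EX=\frac{(n)_t}{|\mathrm{Aut}(T)|}\,p^{t-1}(1-p)^{t(n-t)+\binom t2-(t-1)}=(1+o(1))\frac{n\,d^{t-1}e^{-dt}}{|\mathrm{Aut}(T)|}.$$
For large $n$ this is at least $2ne^{-C_1\kappa(T)}\ge2\sqrt n$. Distinct components are vertex-disjoint, so
$$\mathbf E[X(X-1)]=(\mathbf EX)^2\,\frac{(n)_{2t}}{(n)_t^2}\,(1-p)^{-t^2}=(1+o(1))(\mathbf EX)^2.$$
Chebyshev's inequality gives $X\ge\frac12\mathbf EX$ whp. □

## B Proof of Lemma 3.3

*The neighborhood.* If $d<1$, let $F$ be the union of the components of $u$ and $v$. In this range, whp every component of $G$ has at most one cycle [10, Chapter 5].

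If $d\ge1$, let $F$ be the graph induced by $B_{2\ell}(u)\cup B_{2\ell}(v)$. Each component of $F$ has a spanning tree of diameter at most $8\ell+1$. If it has two edges outside that tree, then $G$ has a connected subgraph with $k\le25\ell$ vertices and $k+1$ edges. By Cayley's formula, the expected number of such subgraphs is at most
$$\sum_{k\le25\ell}\binom nkk^{k+2}(d/n)^{k+1}\le\frac dn\sum_{k\le25\ell}k^2(ed)^k=o(1),$$
since $(ed)^k\le(d+2)^{50\ell}\le\sqrt n$. So in either case, whp every component of $F$ has at most one cycle, for all $u,v$.

Repeatedly delete from $F$ the vertices of degree one other than $u$ and $v$, and call the result $F_0$. Then $F$ consists of $F_0$ with a tree $T_x$ hanging from each $x\in V(F_0)$. Each component of $F_0$ contains $u$ or $v$.

*A reference configuration.* We claim that $F_0$ has a feasible configuration $\eta$ with $(\eta_u,\eta_v)$ forbidden.

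Suppose first that $H$ has a loop. As in [3, Lemma 2.3], some looped spin $z$ has two neighbors, possibly equal, that form a forbidden pair. Indeed, if some spin has no loop, then by connectivity one such spin is adjacent to a looped spin. Otherwise $H$ is connected and not complete, so it has an induced path on three vertices. Put the forbidden pair on $u,v$, and put $z$ everywhere else.

Suppose next that $H$ has no loop, so it has a triangle. Identify $u$ and $v$ in $F_0$, and merge parallel edges. The result has no loops, and its cycle space has dimension at most two. A simple graph of minimum degree at least three has cycle space of dimension at least three. So every subgraph of the identified graph has a vertex of degree at most two, and the graph is $3$-colorable. Mapping the three colors to a triangle of $H$ gives $\eta$ with $\eta_u=\eta_v$, which is a forbidden pair.

*The set $K$.* Call $u$, $v$ and the vertices of degree at least three in $F_0$ *nodes*. All other vertices of $F_0$ have degree two. Since $F_0$ has no more edges than vertices,
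$$\sum_{x\text{ a node}}(\deg_{F_0}x-2)\le0.$$
Thus there are at most six nodes, with total degree at most twelve. The edges of $F_0$ split into at most six *segments*: paths, possibly closed, whose ends are nodes and whose interior vertices are not.

Let $r$ be as in section 5. Call a segment *short* if it has at most $2r$ edges, and *long* otherwise. Let $K_0$ consist of $u$, $v$ and all vertices reachable from them along short segments. Whenever a long segment, read from either end as $x_0,x_1,x_2,\dots$, has $x_0\in K_0$, take the vertices $x_1,\dots,x_{r-1}$. Let $K$ consist of $K_0$ and all vertices so taken. The vertex $x_r$ is not in $K$, because the segment has more than $2r$ edges.

We have $|K|\le6+12r$, and every vertex of $K$ is joined to $u$ or $v$ inside $K$. For large $n$, a vertex of depth at most $\ell$ in $T_x$, with $x\in K$, is therefore at distance less than $2\ell$ from $\{u,v\}$. All its edges lie in $F$. If $d<1$, this is true at every depth. This proves (b). It also shows that the non-tree edges meeting $K$ lie in $F_0$, so there are at most $12+2|K|$ of them. This proves (a).

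*The assignment $\xi$.* Given $\sigma$, put $\xi=\eta$ on $K_0$. On each added sequence $x_1,\dots,x_{r-1}$, let $\xi$ follow a walk of length $r$ in $H$ from $\eta_{x_0}$ to $\sigma_{x_r}$. A short segment either lies in $K_0$ or avoids $K$. So after overwriting, every edge of $F_0$ is satisfied. The only other edges meeting $K$ join roots to their children.

For colorings, take $r=2$ and let $\eta$ use the three prescribed colors. Each interpolated vertex has only two colors to avoid, so it can also use a prescribed color. This proves (c). □
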